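# Group Inference in High Dimensions: A Discontinuity When the Group Outgrows the Sample

Claude

*Autonomous unpublished manuscript*

**Summary.** To test a group of covariates in high-dimensional regression, one must decouple it from the remaining covariates. We determine the price of this step when the design covariance is unknown and the group effects are Gaussian with an arbitrary covariance. Suppose there are $n$ responses, $N\ge n$ covariate vectors, $g$ tested coefficients, and $q$ nuisance coefficients of which $k$ are nonzero. Put $K=k\log q$. For $g\le cN$, the smallest detectable explained variance is of exact order
$$\frac{\sqrt g}{n}+\frac Kn\cdot\frac{K+\sqrt{gK}}{N}.$$
For $g\ge N^{1+\nu}$, and an eigenvalue bound depending only on $\nu>0$, the last factor is replaced by one, up to logarithms. Decoupling then brings no polynomial gain, and the minimax exponent is discontinuous at $g=N$. The proof constructs two indistinguishable models, one with all the explained variance inside the group and one with all of it outside.

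**Key words:** Debiasing; Hierarchical testing; Local heritability; Minimax testing; Reference panel.

## 1. Introduction

### 1.1 Motivation and Formulation

This paper concerns the power of significance tests for a group of covariates. Consider the model
$$y_i=X_i^\top\beta+Z_i^\top\gamma+\epsilon_i ,$$
where $X_i\in\mathbb R^g$ holds the covariates of a group $G$ and $Z_i\in\mathbb R^q$ holds the others. The vectors $(X_i,Z_i)\sim N(0,\Sigma)$ and the errors $\epsilon_i\sim N(0,\sigma^2)$ are all independent. We observe the covariates for $i\le N$ and the responses for $i\le n$. The usual setting is $N=n$, and further rows form a reference panel.

The nuisance vector $\gamma$ is fixed and has at most $k$ nonzero entries. The group effects are drawn once, independently of the rest, as $\beta\sim N(0,V)$. None of $V,\gamma,\Sigma,\sigma$ is known. We test
$$H_0:V=0\qquad\text{against}\qquad H_1(\rho):\ h:=\operatorname{tr}(\Sigma_{XX}V)/\sigma^2\ge\rho .$$
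The matrix $V$ may depend on $\Sigma$ and $\gamma$ in any way. If it has rank one, $\beta$ has an arbitrary fixed direction and only its signed length is random.

Fix $\alpha\in(0,1/4)$. Let $\rho^*$ be the infimum of those $\rho$ for which some test has both error probabilities uniformly at most $\alpha$. Let $\rho^*_{\rm fix}$ be the same quantity for deterministic $\beta$, with $h=\beta^\top\Sigma_{XX}\beta/\sigma^2$.

Three questions lead to this formulation.

**1. Decoupling.** Guo, Renaux, Bühlmann and Cai (2019) identify the decoupling of $G$ from its complement as what makes group testing harder than signal detection. They remove the restriction $g<n$ of earlier chi-squared tests, assuming that the whole coefficient vector has sparsity at most $c\sqrt n/\log(g+q)$. Does that restriction mark a real boundary when the group has many small effects?

**2. Local Heritability.** The quantity $h$ is the variance explained by a genomic region, relative to the noise (Shi et al., 2016). Effect sizes may depend on the correlation between markers, which is learned from a panel. How large must the panel be?

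**3. Hierarchical Testing.** A hierarchy contains groups of all sizes. Can its small groups reveal a signal that no direct test of a large group detects?

### 1.2 Results and Contribution

Write $K=k\log q$, and let the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Under the assumptions of Section 3, we prove
$$\rho^*\asymp\frac{\sqrt g}{n}+\frac Kn\cdot\frac{K+\sqrt{gK}}N\qquad\text{if } g\le cN,\ \kappa>1,\tag{1}$$
$$\frac{\sqrt g}n+\frac{k}{n\log n}\ \lesssim\ \rho^*\ \lesssim\ \frac{\sqrt g}n+\frac{k\log q}n\qquad\text{if } g\ge N^{1+\nu},\ \kappa\ge\kappa_\nu .\tag{2}$$

The term $\sqrt g/n$ is the oracle rate for known $\gamma$, and $K/n$ is the squared error in estimating $\gamma$. By (1), decoupling shrinks this error by the factor $(K+\sqrt{gK})/N$. That factor would stay small until $g=N^2/K$, but (2) shows that the gain is lost much earlier. For example, take $N=n$ and $k=n^{2/3}$ and ignore logarithms. The rate is $n^{-1/2}$ at $g=cn$ and $n^{-1/3}$ at $g=n^{1.01}$.

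The main contribution is the lower bound in (2). It rests on Theorem 3, which says that the explained variance can be moved from $G^c$ to $G$ with a vanishing change in the law of the data.

The results have the following limits.

- The constant $\kappa_\nu$ is not explicit, and the window $cN<g<N^{1+\nu}$ is not resolved.
- The optimal tests are not claimed to run in polynomial time.
- For deterministic effects we prove (2) in full, but (1) only when $g\le K$ or $K\sqrt g\le N$.

### 1.3 Literature Comparison

Without nuisance, the rate $\sqrt g/n$ is known; see Ingster et al. (2010). Goeman et al. (2006) and Zhong and Chen (2011) study quadratic tests. For $g=1$ and $N=n$, (1) reduces to the rate of Cai and Guo (2017), whose hidden sparse direction is the starting point of Theorem 2. Xie and Huang (2026) treat general linear functionals. Cai and Guo (2020) use unlabelled covariates for inference on the total explained variance.

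Mitra and Zhang (2016) and van de Geer and Stucky (2016) construct tests for $g<n$. Yang et al. (2022) allow larger groups, but require $k(\log q)^{3/2}=o(\sqrt n)$. Their orthogonalised test also needs a sparse regression of $X$ on $Z$. At the sparsity level of Guo et al. (2019), our bounds give the rate $\sqrt g/n$ for deterministic effects, which improves their threshold $n^{-1/2}$ when $g\ll n$. For larger groups their threshold relies on sparsity inside $G$, which we do not assume.

Moment matching with a random covariance appears in the lower bounds of Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026). Bradic et al. (2022) prove non-testability with dense coefficients. Those bounds perturb one functional of a dense vector. Here an entire block must vanish under one hypothesis, and the complementary block must be sparse under both. Our passage from dense to sparse vectors matches characteristic functions near the origin, an idea used by Cai and Jin (2010). Carpentier and Verzelen (2021) use related moment matching for sparsity testing and meet the same logarithmic gap as in (2).

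## 2. Methodology for Testing Group Significance

We set aside half of the labelled data as a pilot sample $(y',X',Z')$. This affects only constants, so we take the pilot sample to have size $n$ and to be additional to the main sample. Put
$$D=K+\sqrt{gK},\qquad R=\sqrt g+KD/N .$$
The tuning constants $C_0,\dots,C_4$ depend only on $\alpha$ and $\kappa$.

**A test without decoupling.** Let $\tilde\gamma$ minimise $\|y'-Z'\gamma\|$ over $k$-sparse vectors. On the $n$ labelled rows, set $r=y-Z\tilde\gamma$, $e=r/\|r\|$ and
$$T_0=\|X^\top e\|^2-\frac{\|(I-ee^\top)X\|_F^2}{n-1}+\max_{|S|\le2k}\|Z_S^\top e\|^2 .$$
The test $\phi_0$ rejects if $T_0>C_2(\sqrt g+K)$.

**A decoupled test.** Let $\hat\sigma$ be $\|y'-Z'\tilde\gamma\|/\sqrt n$, rounded up to an integer power of two. Let $\hat\gamma$ minimise
$$\tfrac12\|y'-Z'\gamma\|^2+\lambda\|\gamma\|_1,\qquad \lambda=C_3\hat\sigma\sqrt{n\log q}.$$

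Draw independent Bernoulli variables $\eta_1,\dots,\eta_N$ with mean $\pi_0=n/(2N)$. If $\sum\eta_i>n$, do not reject. Otherwise reorder the main sample so that every position with $\eta_i=1$ holds a labelled row. The resulting $N$-row matrices $X,Z$ are independent of $\eta$.

Let $M$ have the least Frobenius norm among symmetric $N\times N$ matrices with zero diagonal satisfying
$$\|M\|_F\le C_1N\sqrt g,\qquad X^\top MX\succeq C_1^{-1}N^2I,\qquad\|MX\|\le C_1N^{3/2},\tag{3}$$
$$|u^\top Z^\top MZu|\le C_1ND,\qquad\|MZu\|\le C_1N\sqrt{g+K}\tag{4}$$
for all unit vectors $u$ with at most $C_0k$ nonzero entries. Set $M=0$ if there is no such matrix. Define
$$x_i=\eta_i(y_i-Z_i^\top\hat\gamma)/\pi_0,\qquad T_1=N^{-2}x^\top Mx .$$
The test $\phi_1$ rejects if $|T_1|>C_4\hat\sigma^2R/n$.

**Remark 1.** Choosing weights through constraints on the observed design follows Zhang and Zhang (2014), Javanmard and Montanari (2014) and Guo et al. (2019). We constrain a quadratic form in place of a linear one. Its zero diagonal centres the bias, which is why $D$ contains $\sqrt{gK}$ and not $g$. The second constraint in (3) is infeasible when $g>N$.

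## 3. Theoretical Justification

We first list the conditions. Throughout, $\nu>0$ is fixed, and $c,C$ denote positive constants depending only on $\alpha,\kappa,\nu$.

**Assumption 1.** The model of Section 1.1 holds, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ with $\kappa>1$.

**Assumption 2.** We have $k\ge1$ and $q\ge\max(N,k^2)^{1+\nu}$. Moreover $K\log N\le cn$ and $g\le cn^2$ for a sufficiently small $c$.

The last inequality forces $n$ to be large.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) The test $\phi_0$ has both errors at most $\alpha$ when $h\ge C(\sqrt g+K)/n$, for random or deterministic effects.*

*(ii) If $g\le cN$, the test $\max(\phi_0,\phi_1)$ has both errors at most $\alpha$ when $h\ge CR/n$. For deterministic effects this holds when $h\ge C\{\sqrt g+K(K+g)/N\}/n$.*

**Theorem 2.** *Under Assumptions 1 and 2, both $\rho^*$ and $\rho^*_{\rm fix}$ are at least $c\sqrt g/n$. If $g\le N$, both are at least $cR/n$.*

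These two theorems give (1). The next one involves no sparsity and lets all $N$ responses be observed.

**Theorem 3.** *For every $\nu>0$ there are $\kappa_\nu<\infty$ and $h_\nu>0$ with the following property. If $g,q\ge N^{1+\nu}$ and $N\to\infty$, there are random triples $(\Sigma,b,\delta)$, with $b\in\mathbb R^g$ and $\delta\in\mathbb R^q$, such that:*

*(i) $\kappa_\nu^{-1}I\preceq\Sigma\preceq I$;*

*(ii) $\delta$ is independent of $\Sigma$, its first $q_0\asymp N^{1+\nu}$ entries are independent $N(0,1/q_0)$, and its other entries vanish;*

*(iii) $b^\top\Sigma_{XX}b$ and $\delta^\top\Sigma_{ZZ}\delta$ both converge in probability to $h_\nu$;*

*(iv) with $\epsilon\sim N(0,I_N)$, the total variation distance between the laws of*
$$(X,\,Z,\,tXb+\epsilon)\qquad\text{and}\qquad(X,\,Z,\,tZ\delta+\epsilon)$$
*tends to zero, uniformly for $t$ in bounded sets.*

The independence in (ii) is essential. It allows us to replace $\delta$, one coordinate at a time, by a sparse vector.

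**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $g\ge N^{1+\nu}$ and $\kappa\ge\kappa_\nu$. Then $\rho^*$ and $\rho^*_{\rm fix}$ are at least $ck/(n\log n)$, even if $\sigma$ is known.*

With Theorems 1(i) and 2, this gives (2). In terms of exponents, the results read as follows.

**Corollary 1.** *Let $g\asymp n^a$, $k\asymp n^b$ and $N\asymp n^s$, where $0\le a<2$, $0\le b<1\le s$ and $a\ne s$. Let $q$ be a sufficiently large fixed power of $n$. For every sufficiently large constant $\kappa$, we have $n\rho^*=n^{e+o(1)}$ with*
$$e=\begin{cases}\max\{a/2,\ 2b-s,\ (a+3b)/2-s\},&a<s,\\ \max\{a/2,\ b\},&a>s.\end{cases}$$
*This exponent is discontinuous at $a=s$ whenever $b>s/2$.*

When $N=n$, the largest sparsity compatible with the oracle exponent is therefore not monotone in the group size.

| Group size | Largest sparsity |
|---|---|
| $g\le n^{2/3}$ | $n^{1/2}g^{1/4}$ |
| $n^{2/3}\le g\le cn$ | $n^{2/3}$ |
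| $g\ge n^{1+\nu}$ | $g^{1/2}$ |

## 4. Statistical Applications

### 4.1 Hierarchical testing

Splitting a large group into pieces of size below $N$ does not avoid the loss.

**Corollary 2.** *Under the conditions of Theorem 4, consider any procedure that tests subgroups of $G$ and has familywise error at most $\alpha$ under $H_0$. There is a parameter with $h\ge ck/(n\log n)$ at which the procedure rejects some subgroup with probability at most $\alpha+1/4$.*

### 4.2 Local heritability

Corollary 1 determines the reference panel needed to detect local heritability at the oracle rate, up to factors $n^{o(1)}$. No panel is needed if $k\le\sqrt g$. Otherwise the critical number of covariate vectors is
$$N=\max\{g,\ k^{3/2},\ k^2/\sqrt g\}.$$
A panel polynomially smaller than the region does not improve the exponent at all.

Without sparsity outside the region, even the location of the heritability is lost.

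**Corollary 3.** *In the setting of Theorem 3, let an interval cover $\beta^\top\Sigma_{XX}\beta$ with probability at least $1-\alpha$ for all deterministic $\beta,\gamma$ and all $\Sigma$ satisfying (i). Fix $t$. Under $y=tZ\delta+\epsilon$, its length is at least $t^2h_\nu-o(1)$ with probability at least $1-2\alpha-o(1)$.*

Here $t^2h_\nu$ is the limiting variance explained by all the covariates together.

## Appendix: Proofs

### A.1 Conventions

"With high probability" means with probability at least $1-\alpha/100$ for suitable constants. We use three known results.

**(F1)** If $W$ is an $a\times b$ standard Gaussian matrix, then $\|W^\top W-aI\|\le C\{\sqrt{a(b+t)}+b+t\}$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1).

**(F2)** If $F\not\equiv0$ is a polynomial of degree at most two in a Gaussian vector, then $P(|F|\le tE|F|)\le C\sqrt t$ (Carbery and Wright, 2001).

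**(F3)** Under Assumptions 1 and 2, the following holds with high probability. For every $\lambda\ge2\|Z'^\top\epsilon'\|_\infty$, the Lasso $\hat\gamma_0(\lambda)$ computed from the response $Z'\gamma+\epsilon'$ satisfies $\|Z'(\hat\gamma_0(\lambda)-\gamma)\|^2\le C\lambda^2k/n$ (Bickel et al., 2009; Raskutti et al., 2010).

For each lower bound we construct two priors whose mixtures are within $1/8$ in total variation. Each prior puts mass at most $1/16$ outside its hypothesis. The two maximal errors of any test then sum to at least $3/4$.

By (F2), $\beta^\top\Sigma_{XX}\beta\ge c\operatorname{tr}(\Sigma_{XX}V)$ with probability at least $7/8$. Since $5/8>2\alpha$, the same priors also bound $\rho^*_{\rm fix}$.

We also need one Gaussian integral. For symmetric $A$, let $L_A$ be the likelihood ratio of $j$ independent $N(0,I+A)$ rows against standard Gaussian rows. Under the latter law,
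$$E\,L_AL_{A'}=\det(I-AA')^{-j/2}\qquad\text{if }\|A\|,\|A'\|<1.\tag{5}$$

### A.2 Proof of Theorem 1

**Part (i).** Put
$$\vartheta=(\beta,\gamma-\tilde\gamma),\qquad w=\Sigma\vartheta=(w_X,w_Z),\qquad s^2=\sigma^2+\vartheta^\top\Sigma\vartheta .$$
Given $\vartheta$ and $r$, we have $[X,Z]=rw^\top/s^2+\Xi$. The rows of $\Xi$ are independent centred Gaussians with a common covariance bounded by $\kappa I$. Let
$$a_X=\|r\|\,\|w_X\|/s^2,\qquad a_Z=\|r\|\max_{|S|\le2k}\|(w_Z)_S\|/s^2 .$$

The first two terms of $T_0$ together have mean $a_X^2$ and variance at most $C(g+a_X^2)$. By a union bound, the square root of the third term is within $C\sqrt K$ of $a_Z$ with high probability. Hence, with $a^2=a_X^2+a_Z^2$,
$$a^2/2-C(\sqrt g+K)\le T_0\le2a^2+C(\sqrt g+K).$$

We have $\|w\|\le\kappa\|\vartheta\|$ and $\vartheta^\top w\ge\|\vartheta\|^2/\kappa$, and $\gamma-\tilde\gamma$ is $2k$-sparse. Also $\|r\|^2\asymp ns^2$ with high probability. It follows that
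$$a^2\asymp n\|\vartheta\|^2/(\sigma^2+\|\vartheta\|^2).$$

Let $P_S$ be the projection on the span of $Z'_S$. Under $H_0$, the least squares inequality gives
$$\|Z'(\gamma-\tilde\gamma)\|\le2\max_{|S|\le2k}\|P_S\epsilon'\|\le C\sigma\sqrt K$$
with high probability. By (F1), $a^2\le CK$, so $\phi_0$ accepts if $C_2$ is large.

Under the alternative, $\|\beta\|^2\ge ch\sigma^2$ with high probability, by (F2). Thus $a^2\ge cn\min(h,1)$. By Assumption 2, $\phi_0$ rejects when $h\ge C_*(\sqrt g+K)/n$ for a large constant $C_*$.

**Part (ii).** Part (i) supplies the power if $\sqrt g\ge K$ or $h\ge2C_*K/n$. It therefore suffices to analyse $\phi_1$ when $h\le2C_*K/n$, which includes $H_0$. Write $v=E\|\beta\|^2\asymp h\sigma^2$. The next two lemmas are proved in Section A.6.

**Lemma 1.** *With high probability, $\hat\sigma\in[\sigma/2,4\sigma]$, and the vectors $\delta=\gamma-\hat\gamma$ and $\delta_1=\hat\gamma_0(\lambda)-\hat\gamma$ are $C_0k$-sparse with*
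$$\|\delta\|^2\le C\sigma^2K/n,\qquad\|\delta_1\|^2\le Cv.$$

**Lemma 2.** *With high probability, $\|X\|\le C\sqrt N$ and (3)–(4) are feasible.*

Put $\mu=X\beta+Z\delta$. With high probability $\|\beta\|^2\le Cv$. Given $\beta$ and the pilot sample, the $\mu_i$ are then Gaussian with variance at most $C\sigma^2K/n$. Since $K\log N\le cn$, we have $\max_i\mu_i^2\le\sigma^2$ with high probability.

We may suppose that all $N$ responses exist, as $\sum\eta_i\le n$ with high probability. Condition on everything except $\eta$ and $\epsilon$. The $x_i$ are independent, with means $\mu_i$ and variances at most $\bar v=4\sigma^2N/n$. Since $M$ has zero diagonal, $ET_1=N^{-2}\mu^\top M\mu$ and
$$\operatorname{Var}T_1\le\frac{2\bar v^2\|M\|_F^2+4\bar v\|M\mu\|^2}{N^4}\le C\Big\{\frac{\sigma^4g}{n^2}+\frac{\sigma^2v}n+\frac{\sigma^4K(g+K)}{n^2N}\Big\}.$$
Here $K(g+K)/N\le2R^2$. Also $N^{-2}|\delta^\top Z^\top MZ\delta|\le C\sigma^2R/n$ by (4). Chebyshev's inequality gives, with high probability,
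$$T_1=\frac{\beta^\top X^\top MX\beta+2\beta^\top X^\top MZ\delta}{N^2}+O\Big(\frac{\sigma^2R}n+\sigma\sqrt{\frac vn}\Big).\tag{6}$$
Taking $\beta=0$ controls the size for large $C_4$.

For $C_0k$-sparse $u$, (4) gives
$$N^{-2}|\beta^\top X^\top MZu|\le C\sqrt{(g+K)/N}\,\|\beta\|\,\|u\|.\tag{7}$$
For deterministic $\beta$, the claim follows from (3), (6), and (7) with $u=\delta$.

For random $\beta$, write $\delta=(\gamma-\hat\gamma_0(\lambda))+\delta_1$. By (7), the contribution of $\delta_1$ to (6) is at most $Cv\sqrt{(g+K)/N}$. The remaining main term is
$$F_\lambda(\beta)=N^{-2}\{\beta^\top X^\top MX\beta+2\beta^\top X^\top MZ(\gamma-\hat\gamma_0(\lambda))\}.$$
For fixed $\lambda$, this is a quadratic polynomial whose coefficients are independent of $\beta$. By (3), its mean over $\beta$ is at least $v/C_1$.

On the event of Lemma 1, $\lambda$ takes one of at most four fixed values. So (F2) gives $|F_\lambda(\beta)|\ge cv$ with high probability. This dominates the other terms and the threshold when $(g+K)/N$ is small and $v\ge C\sigma^2R/n$. ∎

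### A.3 Proof of Theorem 2

In both parts the alternative has $\Sigma=I$, $\gamma=0$, $\sigma=1$ and $V=\rho I/g$. The constant $c_1$ will be chosen small.

**The oracle term.** Let $\rho=c_1\sqrt g/n$. Condition on $\|\beta\|$, which satisfies $\|\beta\|^2\le C\rho$ with high probability. Compare with the null under which $y$ is independent of the design and has variance $1+\|\beta\|^2$.

Put $l=\|\beta\|^2/(1+\|\beta\|^2)$, and let $w,w'$ be independent uniform unit vectors in $\mathbb R^g$. By (5),
$$1+\chi^2=E(1-l\,w^\top w')^{-n}\le E\exp(2nl|w^\top w'|).$$
This is arbitrarily close to one for small $c_1$, because $\sqrt g\,w^\top w'$ is uniformly sub-Gaussian.

**The nuisance term.** Let $\tau^2=c_1K/n$ and $\rho=c_1\tau^2D/N$. Take $k$ disjoint blocks of $\lfloor q/k\rfloor$ nuisance coordinates. Let $u$ equal $k^{-1/2}$ at one uniformly chosen coordinate of each block, and zero elsewhere.

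Generate $(\beta,X,\epsilon,y)$ on all $N$ rows as under the alternative. Keep the rows of $Z$ standard Gaussian on $u^\perp$, but set
$$Zu=X\beta/\tau+\tau\epsilon+\sqrt{1-\tau^2}\,\xi,$$
with an independent $\xi\sim N(0,I_N)$. Then
$$y-\tau Zu=(1-\tau^2)\epsilon-\tau\sqrt{1-\tau^2}\,\xi$$
is independent of $(X,Z)$. Given $(\beta,u)$, this is therefore a null model with nuisance vector $\tau u$. Its design covariance has eigenvalues between $(1-\|\beta\|/\tau)^2$ and $(1+\|\beta\|/\tau)^2$. These lie in $[1/\kappa,\kappa]$ with high probability.

The law of $(X,y)$ is the same under both hypotheses, so we compare conditional laws of $Z$. Suppose that, after conditioning, $Zu\sim N(\mu,I+\Lambda)$ with $\|\Lambda\|\le1/2$. Let $u'$ be an independent copy of $u$ and put $\omega=u^\top u'\in[0,1]$. A Gaussian integral in an eigenbasis of $\Lambda$ gives
$$1+\chi^2=E\,\frac{\exp\{\omega\mu^\top(I-\omega\Lambda)^{-1}\mu\}}{\det(I-\omega^2\Lambda^2)^{1/2}}\le E\exp\{\omega(2\|\mu\|^2+\|\Lambda\|_F^2)\}.$$
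The variable $k\omega$ is binomial. Hence, if
$$\|\mu\|^2+\|\Lambda\|_F^2\le Cc_1K,\tag{8}$$
then $1+\chi^2\le\exp(2k^2q^{Cc_1-1})$. This is close to one by Assumption 2.

It remains to verify (8) with high probability. Let $P$ be the coordinate projection on the labelled rows.

If $g<K$, condition on $(\beta,X,Py)$. Then $\Lambda=-\tau^2P$ and $\mu=X\beta/\tau+\tau P\epsilon$. We have $\|\Lambda\|_F^2\le c_1K$ and $E\|\mu\|^2\le3c_1K$, which gives (8).

If $g\ge K$, condition on $(X,Py)$ only. The posterior of $\beta$ is $N(SX^\top Py,S)$ with $S\preceq\rho I/g$. With $B=(\tau^{-1}I-\tau P)X$, we obtain
$$\mu=\tau Py+BSX^\top Py,\qquad\Lambda=BSB^\top-\tau^2P .$$
With high probability $\|B\|^2\le CN/\tau^2$. Then $BSB^\top$ has rank at most $g$ and norm at most $Cc_1\sqrt{K/g}$. This gives both required bounds on $\Lambda$.

Finally, $E\|X^\top Py\|^2=ng+n(n+g+1)\rho\le Cng$. With high probability, therefore,
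$$\|\mu\|^2\le Cn\tau^2+CNn\rho^2/(g\tau^2)\le Cc_1K.\qquad∎$$

### A.4 Proof of Theorem 3

Consider finite-dimensional spaces $E=E_X\oplus E_Z$, with coordinate projections $\Pi_X$ and $\Pi_Z$. Fix an integer $d\ge2+2/\nu$.

For a positive definite $J$ on $E$ and $\theta\in E$, define the *moment vector* $\mathbf m(J,\theta)$. Its coordinates are $\theta^\top J\theta$ and all the numbers
$$(J\theta)^\top\,\Pi_0J\Pi_1J\cdots J\Pi_j\,(J\theta),\qquad0\le j\le d,\quad\Pi_0,\dots,\Pi_j\in\{\Pi_X,\Pi_Z\}.$$
The length of this vector does not depend on $E$. It is linear in $\theta\theta^\top$, so we can define $\mathbf m(J,S)=\sum_i\mathbf m(J,\theta_i)$ for $S=\sum_i\theta_i\theta_i^\top$.

The following lemmas are proved in Section A.6.

**Lemma 3.** *There are a space $E$ and a matrix $0\prec J\preceq I$ with two properties.*

*(a) $J$ has a direct summand $I_2$ acting on one coordinate of $E_X$ and one of $E_Z$.*

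*(b) For every symmetric $S$ supported on $E_Z$ and close enough to $\Pi_Z$, there is $S'\succeq0$ supported on $E_X$ with $\mathbf m(J,S')=\mathbf m(J,S)$. The map $S\mapsto S'$ is linear.*

**Lemma 4.** *Fix $0\prec J\preceq I$ and $L>0$. Let $[X_0,Z_0]$ have $N$ independent $N(0,J)$ rows. Let $W_1,W_2$ be independent standard Gaussian $N\times m$ matrices. Denote by $Q_\theta$ the law of*
$$\big([X_0,Z_0]\theta+\epsilon,\ \ X_0X_0^\top+W_1W_1^\top,\ \ Z_0Z_0^\top+W_2W_2^\top\big).$$
*Suppose that $\mathbf m(J,\theta)=\mathbf m(J,\theta')$, that $\|\theta\|^2,\|\theta'\|^2\le L/m$, and that $N/m$ is small enough. Then*
$$\mathrm{TV}(Q_\theta,Q_{\theta'})\le C_{J,L,d}\,(N/m)^{(d+1)/2}.$$

**Construction.** Take $J$ from Lemma 3. Put $\ell=\dim E$, $\ell_Z=\dim E_Z$ and
$$m=\Big\lfloor\frac{N^{1+\nu}}{\ell(\ell+1)}\Big\rfloor,\qquad m_1=(\ell+1)m,\qquad q_0=\ell_Zm_1.$$
We use $m_1$ independent copies of $E$, each with covariance $J$. Their $E_X$ coordinates belong to $X$ and their $E_Z$ coordinates to $Z$. Unused covariates are independent standard Gaussians with zero coefficients, and we ignore them. A coefficient vector is then an $\ell\times m_1$ matrix.

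Let $\Theta$ have independent $N(0,1/q_0)$ entries in its $E_Z$ rows and zeros elsewhere. Then $S=\ell_Z\Theta\Theta^\top$ converges in probability to $\Pi_Z$. When $S$ lies in a fixed bounded neighbourhood on which Lemma 3 applies, put $\Theta'=[(S'/\ell_Z)^{1/2},0]$. Otherwise put $\Theta'=0$.

Now rotate the used $X$ coordinates and the used $Z$ coordinates by independent Haar orthogonal matrices. Let $\Sigma,\delta,b$ be the images of $J\otimes I_{m_1},\Theta,\Theta'$. Statement (i) is immediate, and (ii) follows from rotation invariance of the Gaussian law. Since $\operatorname{tr}(JS')=\operatorname{tr}(JS)$, statement (iii) holds with $h_\nu=\operatorname{tr}(J\Pi_Z)/\ell_Z$.

**Proof of (iv).** Condition on $\Theta$, with $S$ in the neighbourhood. Because of the Haar rotations, the data are a fixed randomisation of $(y,XX^\top,ZZ^\top)$. It suffices to compare the laws of this triple.

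An orthogonal transformation of the $m_1$ copies preserves the law of the design and both Gram matrices. So the law of the triple depends on $\Theta$ only through $\Theta\Theta^\top$. We may therefore replace $\Theta$ by
$$(m\ell_Z)^{-1/2}\,[\,S^{1/2},\dots,S^{1/2},\,0\,],$$
which has $m$ blocks of $\ell$ columns followed by $m$ zero columns. We represent $\Theta'$ in the same way, using $S'$.

Pass from the first matrix to the second one block at a time. A block has design covariance $J\otimes I_\ell$. Its two coefficient vectors, multiplied by $t$, have equal moment vectors and squared norms $O(1/m)$. By Lemma 3(a), the $m$ copies with zero coefficients supply the matrices $W_1,W_2$ of Lemma 4.

All other covariates add to the triple an independent term, whose law does not change during this step. Lemma 4 thus bounds the total distance by
$$Cm(N/m)^{(d+1)/2}\le CN^{1+\nu-\nu(d+1)/2}\le CN^{-\nu/2}.\qquad∎$$

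### A.5 Proof of Theorem 4

The next lemma, proved in Section A.6, hides a small Gaussian variable inside one that is usually zero.

**Lemma 5.** *Let $\omega\ge1$ and $0<v_0\le\omega^{-2}$. There are random variables $\xi_v$, $0\le v\le v_0$, with $P(\xi_v\ne0)\le v_0\omega^2$ and*
$$\mathrm{TV}\big(a\xi_v+G,\ \ a(\xi_0+\sqrt v\,G')+G\big)\le Ce^{-\omega^2/4}\qquad\text{for all }a\in[0,1].$$
*Here $G,G'$ are standard normal, and all summands are independent.*

Take $(\Sigma,b,\delta)$ from Theorem 3 and put
$$\tau^2=\frac{c_1k}{n\log q_0},\qquad\omega^2=8\log q_0,\qquad v_0=\frac{36n\tau^2}{q_0}.$$
Let the first $q_0$ entries of $\gamma^{(v)}$ be independent copies of $\xi_v/(2\sqrt n)$, and let its other entries vanish. The expected number of nonzero entries is at most $288c_1k$. For small $c_1$, the vector is $k$-sparse with probability at least $0.99$.

Under the alternative, take $V=\tau^2bb^\top$, $\gamma=\gamma^{(0)}$ and $\sigma=1$. Then $\beta=t\tau b$ with $t\sim N(0,1)$. With probability tending to one, $h\ge h_\nu\tau^2/2$.

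Fix $|t|\le3$ and put $v=v_0t^2/9$. Consider three responses, each observed jointly with all $N$ covariate vectors:
$$t\tau Xb+Z\gamma^{(0)}+\epsilon,\qquad t\tau Z\delta+Z\gamma^{(0)}+\epsilon,\qquad Z\gamma^{(v)}+\epsilon .$$

The first two laws are $o(1)$ apart by Theorem 3. Indeed, adding $Z\gamma^{(0)}$ and discarding responses cannot increase total variation.

For the last two, condition on the design, which is independent of $\delta$. With probability tending to one, each of the first $q_0$ columns of $Z$ has norm at most $2\sqrt n$ on the labelled rows. Exchange the coefficients one at a time. Each exchange acts along one column, so Lemma 5 applies. The total distance is at most $Cq_0e^{-\omega^2/4}=C/q_0$.

The third response follows a null model. Average over $t$, noting that $P(|t|>3)<0.003$. This gives the priors required in Section A.1. Finally, $\log q_0\asymp\log n$ because $n\le N\le g\le n^2$. ∎

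### A.6 Proofs of the lemmas

**Proof of Lemma 1.** With high probability, $\|X'\beta\|^2\le Cnv\le C\sigma^2K$. The residual norm $\|y'-Z'\tilde\gamma\|$ lies between
$$\min_{|S|\le2k}\|(I-P_S)\epsilon'\|-\|X'\beta\|\qquad\text{and}\qquad\|\epsilon'\|+\|X'\beta\|.$$
This gives the claim about $\hat\sigma$. For large $C_3$ it also gives $\lambda\ge2\|Z'^\top\epsilon'\|_\infty$ with high probability.

The Lasso fit is a nonexpansive function of the response, so $\|Z'\delta_1\|\le\|X'\beta\|$. Together with (F3), this yields
$$\|Z'\delta\|^2+\|X'\beta+Z'\delta\|^2\le C\sigma^2K.$$

By the optimality conditions, every $j$ in the support of $\hat\gamma$ satisfies $|Z_j'^\top(X'\beta+Z'\delta)|\ge\lambda/2$. By (F1), $\|Z'_S\|^2\le Cn$ for all $|S|\le n/\log q$. Any such subset $S$ of the support has $|S|\lambda^2/4\le Cn\sigma^2K$, that is, $|S|\le Ck$.

Since $Ck<\lfloor n/\log q\rfloor$, the whole support has size at most $Ck$. The same argument applies to $\hat\gamma_0(\lambda)$. Now (F1) converts the bounds on $Z'\delta$ and $Z'\delta_1$ into the stated bounds. ∎

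**Proof of Lemma 2.** Write $X=Z\Gamma+U\Omega^{1/2}$, where $U$ is standard Gaussian and independent of $Z$, and $\Omega\succeq I/\kappa$. Let $M$ be $UU^\top$ with its diagonal removed. Then $E\|M\|_F^2\le N^2g$.

We have $M=UU^\top-gI-\Delta$ with $\Delta$ diagonal. Since $\log N\le K$, with high probability $\|\Delta\|\le CD\le C(g+K)$. By (F1), the norms of $U$, $X$, $Z\Gamma$ and all $Z_S$ with $|S|\le C_0k$ are at most $C\sqrt N$.

Next apply (F1), conditionally on $Z$, to $U^\top Q_S$, where $Q_S$ is an orthonormal basis of the span of $Z_S$. A union bound gives
$$\big|\,\|U^\top Zu\|^2-g\|Zu\|^2\big|\le CND$$
for all the vectors $u$ in (4). This proves the first part of (4). It also gives $\|U^\top Zu\|\le C\sqrt{N(g+K)}$, and hence the second part.

Similarly, $\|U^\top Z\Gamma\|\le C\sqrt{Ng}$ and $U^\top U\succeq NI/2$. The least singular value of $U^\top X$ is therefore at least $N/(4\sqrt\kappa)$. So
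$$X^\top MX\succeq\{N^2/(16\kappa)-CN(g+K)\}I.$$
Since $(g+K)/N$ is small and $\|M\|\le CN$, (3) follows. ∎

**Proof of Lemma 3.** Let $\mathcal C$ be the set of all moment vectors, as $E$, $J$ and $\theta$ vary. Let $\mathcal C_X$ and $\mathcal C_Z$ be the subsets obtained from $\theta\in E_X$ and from $\theta\in E_Z$. Taking direct sums and rescaling $\theta$ shows that all three sets are convex cones.

We claim that $\mathcal C_X$ is dense in $\mathcal C$. Given $(J,\theta)$, add one coordinate to $E_X$ and put
$$J_s=\begin{pmatrix}J&sJ\theta\\ s\theta^\top J&s^2(\theta^\top J\theta+s)\end{pmatrix},\qquad\theta_s=\begin{pmatrix}0\\1/s\end{pmatrix},\qquad s>0.$$
The new covariate is a scaled-down noisy copy of the regression function. The matrix $J_s$ is positive definite, since its Schur complement is $s^3$. As $s\to0$,
$$J_s\to J\oplus0,\qquad J_s\theta_s\to(J\theta,0),\qquad\theta_s^\top J_s\theta_s\to\theta^\top J\theta .$$
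Hence $\mathbf m(J_s,\theta_s)\to\mathbf m(J,\theta)$, proving the claim. By symmetry, $\mathcal C_Z$ is dense in $\mathcal C$ as well.

Finite-dimensional convex sets with the same closure have the same relative interior. So the three cones have a common nonempty interior in $\mathcal L=\operatorname{span}\mathcal C$.

Choose $J_0$ and a unit vector $\theta_0$ in its $Z$ space with $\mathbf m(J_0,\theta_0)$ in this interior. Since $\Pi_Z-\theta_0\theta_0^\top\succeq0$, the point $x=\mathbf m(J_0,\Pi_Z)$ is interior too.

Let $r=\dim\mathcal L$. Choose a basis $x_1,\dots,x_r$ of $\mathcal L$ with sum $x$, so close to $x/r$ that every $x_i$ lies in $\mathcal C_X$. Write $x_i=\mathbf m(J_i,\theta_i)$ with $\theta_i$ in the $X$ space. Put
$$J=J_0^{\oplus H}\oplus J_1\oplus\dots\oplus J_r\oplus\lambda_0I_2,\qquad\lambda_0=\max_{0\le i\le r}\|J_i\| .$$

Then $\mathbf m(J,\Pi_Z)=Hx+x'$, where $x'\in\mathcal L$ does not depend on $H$. For a large integer $H$, all its coordinates in the basis $(x_i)$ are positive. So for $S$ near $\Pi_Z$,
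$$\mathbf m(J,S)=\sum_ia_i(S)\,x_i,$$
where the $a_i$ are linear and $a_i(S)>0$. Take $S'=\sum_ia_i(S)\theta_i\theta_i^\top$.

Finally divide $J$ by $\lambda_0$. This multiplies each coordinate of $\mathbf m(J,\cdot)$ by a fixed constant, so the equality is preserved. ∎

**Proof of Lemma 4.** Divide the response by $(1+\theta^\top J\theta)^{1/2}$, which is the same for $\theta$ and $\theta'$. Put $f=J\theta/(1+\theta^\top J\theta)^{1/2}$. A row of $(y,X_0,Z_0,W_1,W_2)$ then has covariance $I+A$, where
$$A=A_0\oplus0,\qquad A_0=\begin{pmatrix}0&f^\top\\ f&J-I\end{pmatrix}.$$
Define $f'$ and $A'$ from $\theta'$ in the same way. For large $m$, both $\|A\|$ and $\|A'\|$ are at most $1-\lambda_{\min}(J)/2$.

Let $O$ fix the response and rotate the columns of $[X_0,W_1]$ and of $[Z_0,W_2]$ by independent Haar matrices. This does not change the triple in the lemma. By (5) and the Cauchy–Schwarz inequality,
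$$4\,\mathrm{TV}(Q_\theta,Q_{\theta'})^2\le\Phi(A,A)-2\Phi(A,A')+\Phi(A',A'),\tag{9}$$
where $\Phi(A,A')=E\det(I-AOA'O^\top)^{-N/2}$. Let $\Phi_j(A,A')$ be the expected coefficient of $z^j$ in $\det(I-zAOA'O^\top)^{-N/2}$.

*Terms with $j\le d$.* In each argument, $\Phi_j$ is a polynomial of degree $j$ that is invariant under the two rotation groups. The first fundamental theorem for the orthogonal group (Weyl, 1939) states that invariant tensors are spanned by pairings of indices. Apply it to the $X$ indices and to the $Z$ indices.

Each such pairing factors into cycles and paths. A cycle is the trace of a product of blocks of $J-I$, so it is the same for $A$ and $A'$. A path has the form
$$f^\top\Pi_0(J-I)\Pi_1\cdots(J-I)\Pi_if,\qquad i\le d.$$
It is the same for $A$ and $A'$ because the moment vectors agree. These terms therefore cancel in (9).

*Terms with $j>d$.* We treat $\Phi(A,A')$; the other two terms are identical in form. Let $\varrho$ be the spectral radius of $AOA'O^\top$, which is bounded away from one. This matrix has rank at most $1+\dim E$.

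Put $a=N(1+\dim E)/2$. The series in $z$ is dominated coefficientwise by $(1-z\varrho)^{-a}$. By Taylor's theorem, its terms beyond degree $d$, at $z=1$, sum in absolute value to at most
$$\binom{a+d}{d+1}\varrho^{d+1}(1-\varrho)^{-a-d-1}\le C(N\varrho)^{d+1}e^{CN\varrho}.\tag{10}$$

The compression of $O$ to the response and $E$ is $\tilde B=1\oplus B$ for some matrix $B$. The nonzero eigenvalues of $AOA'O^\top$ are those of $A_0\tilde BA_0'\tilde B^\top$. Since $\|A_0\tilde B\|\le\|f\|+\|B\|$, and likewise for the second factor,
$$\varrho\le(\|f\|+\|B\|)(\|f'\|+\|B\|)\le2L/m+2\|B\|_F^2 .$$

The matrix $B$ has a fixed number of entries. Their even moments are at most those of $N(0,1/m)$. Thus $Ee^{cm\varrho}\le C$. For small $N/m$, the expectation of (10) is at most $C(N/m)^{d+1}$. Substituting in (9) proves the lemma. ∎

**Proof of Lemma 5.** The Fourier series of $s^2$ on $[-\omega,\omega]$ gives
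$$-\frac{s^2}2=\frac{2\omega^2}{\pi^2}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}\Big(\cos\frac{j\pi s}\omega-1\Big),\qquad|s|\le\omega .$$
Let $\xi_v$ be the symmetric compound Poisson variable with characteristic function
$$\psi_v(s)=\exp\Big\{\frac{2\omega^2}{\pi^2}\sum_{j\ge1}\frac{v_0+(-1)^{j+1}v}{j^2}\Big(\cos\frac{j\pi s}\omega-1\Big)\Big\}.$$
Its jump rates are nonnegative and sum to at most $v_0\omega^2$. By subadditivity of $|x|^{1/2}$, we have $E|\xi_v|^{1/2}\le C$.

For $|s|\le\omega$ we have $\psi_v(s)=\psi_0(s)e^{-vs^2/2}$. The two variables in the lemma therefore have characteristic functions that agree on $[-\omega,\omega]$ and are bounded by $e^{-s^2/2}$. By Plancherel's theorem, their densities are within $Ce^{-\omega^2/2}$ in $L^2$.

Use the Cauchy–Schwarz inequality on $[-T,T]$ and Markov's inequality outside it. The $L^1$ distance is at most $C(T^{1/2}e^{-\omega^2/2}+T^{-1/2})$. Take $T=e^{\omega^2/2}$. ∎

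### A.7 Proofs of the corollaries

Corollary 1 follows by substitution in (1) and (2), choosing $\nu<a/s-1$ when $a>s$. If $s/2<b<1$, each term in the first maximum is strictly less than $b$ at $a=s$. This gives the discontinuity.

For Corollary 2, rejecting $H_0$ whenever some subgroup is rejected defines a test of level $\alpha$. The priors of Section A.5 bound its average power by $\alpha+1/4$.

For Corollary 3, the interval contains $t^2h_\nu+o_P(1)$ with probability at least $1-\alpha$ under the first law in Theorem 3(iv). The same holds under the second law, up to $o(1)$. Under that law it also contains zero with probability at least $1-\alpha$. ∎
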